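# f-DISSIMILARITY AND SUFFICIENCY: A PROOF BY MIDPOINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A numerical measure of how far apart several distributions lie is expected to behave as follows when the observation is coarsened:

(i) it never increases;

(ii) it keeps its value exactly when the coarser observation is sufficient.

For two distributions, such results go back to Csiszár's work on f-divergences [2]. For several distributions, Györfi and Nemetz [4], generalizing Matusita's affinity [8], studied the following quantity.

DEFINITION 1. Let $f$ be a real-valued, continuous, convex function on $S_n=[0,\infty)^n$ which is homogeneous, that is, $f(ts)=tf(s)$ for $t\ge0$. If the probability measures $P_1,\dots,P_n$ on $(X,\mathcal X)$ have densities $p=(p_1,\dots,p_n)$ with respect to a σ-finite measure $\mu$, their *f-dissimilarity* is

$$D_f(P_1,\dots,P_n)=\int f(p)\,d\mu .\tag{1}$$

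By homogeneity and the chain rule for densities, every dominating measure gives the same value as the mean $(P_1+\dots+P_n)/n$.

The main theorem of [4], Theorem 1 there, states that $D_f$ satisfies (i) under restriction to a sub-σ-algebra, and satisfies (ii) if $f$ is strictly convex. Its proof constructs supporting hyperplanes of $f$ on each face of $S_n$, determines where they touch the graph, and takes a random slope out of a conditional expectation. The last step calls for a measurable choice of slopes. It also calls for a localization, since the slopes may be unbounded, as they are for $f(s)=-\sqrt{s_1s_2}$.

The other proofs known to me also need special tools for the equality case. One can construct a regular conditional distribution of $p$ and apply to it the multivariate Jensen inequality together with its condition for equality. Pfanzagl [10] derives the condition for strictness in the conditional Jensen inequality from results on extreme points of convex sets. Mussmann [9] characterizes sufficiency through a study of equality in the same inequality. For $n=2$, Liese [7] uses an integral representation of convex functions, while Sayer and Williamson [11] express the loss through Bregman divergences. For the inequality itself, see also Duchi, Khosravi and Ruan [3], who allow infinite values of $f$, and Klebanov's proof of Jensen's inequality by separation [6].

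This note shows that no such tools are needed: *the equality case follows from the inequality, applied halfway between $p$ and its conditional expectation.* Only the integrated, non-strict inequality then has to be proved, and this can be checked on functions with finitely many values. The whole proof uses the definition of convexity, the elementary rules for conditional expectations of bounded functions, and bounded convergence. It uses no supporting hyperplane, measurable selection or conditional distribution, and the boundary of $S_n$ needs no separate treatment.

The ingredients are classical. Reducing Jensen's inequality to simple functions is a textbook method (see Chung [1] for one variable). Lemma 2 is the criterion of Halmos and Savage [5] for a finite family; it is taken for granted in [4] and proved here. Passing to a midpoint is the usual way to show that a strictly convex functional has at most one minimizer. What is offered here is the use of this device to remove the convex analysis from the theorem. I know of no earlier such use, although so short an argument may be folklore.

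Section 2 contains the complete proof. Sections 3 and 4 recover the consequences drawn in [4] for randomized observations and finite partitions.

## 2. f-dissimilarity and sufficiency

We first fix the two notions that occur in the equality statement.

DEFINITION 2. The homogeneous convex function $f$ is *strictly convex* if

$$f(\tau s+(1-\tau)s')<\tau f(s)+(1-\tau)f(s')$$

whenever $0<\tau<1$ and $s,s'\in S_n$ are linearly independent. A sub-σ-algebra $\tilde{\mathcal X}\subset\mathcal X$ is *sufficient* for $P_1,\dots,P_n$ if for each $A\in\mathcal X$ there is an $\tilde{\mathcal X}$-measurable function $h_A:X\to[0,1]$ with

$$P_i(A\cap B)=\int_B h_A\,dP_i,\qquad B\in\tilde{\mathcal X},\quad i=1,\dots,n.\tag{2}$$

From now on

$$\mu=(P_1+\dots+P_n)/n,\qquad E=E_\mu(\,\cdot\mid\tilde{\mathcal X}),\qquad \tilde p=Ep .$$

Operations on vectors are taken coordinatewise, and relations between functions hold $\mu$-almost everywhere. The vectors $p$ and $\tilde p$ are nonnegative and satisfy

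$$p_1+\dots+p_n=\tilde p_1+\dots+\tilde p_n=n.\tag{3}$$

In particular, both are bounded.

LEMMA 1. *If $f$ is as in Definition 1 and $u:X\to S_n$ is bounded and measurable, then*

$$\int f(Eu)\,d\mu\le\int f(u)\,d\mu .\tag{4}$$

PROOF. Suppose first that $u=\sum_k a_k1_{A_k}$ for a finite measurable partition $\{A_k\}$ of $X$. The weights $E1_{A_k}$ are nonnegative and add up to 1, so convexity gives

$$f(Eu)=f\Big(\sum_k a_k\,E1_{A_k}\Big)\le\sum_k f(a_k)\,E1_{A_k}.$$

Integration yields (4). For general $u$, apply this to $u_m=\lfloor mu\rfloor/m$. Since $0\le u-u_m\le 1/m$, we also have $0\le Eu-Eu_m\le1/m$. Hence (4) passes to the limit by the continuity of $f$ and bounded convergence. ∎

LEMMA 2. *The σ-algebra $\tilde{\mathcal X}$ is sufficient if and only if $p=\tilde p$.*

PROOF. For $A\in\mathcal X$ and $B\in\tilde{\mathcal X}$,

$$\int_B E1_A\,dP_i=\int_B (E1_A)\,\tilde p_i\,d\mu=\int_{A\cap B}\tilde p_i\,d\mu .\tag{5}$$

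If $p=\tilde p$, this is (2) with $h_A=E1_A$. Conversely, if (2) holds, averaging it over $i$ shows that $h_A=E1_A$. Then (2) and (5) with $B=X$ give $P_i(A)=\int_A\tilde p_i\,d\mu$ for every $A\in\mathcal X$, that is, $p_i=\tilde p_i$. ∎

THEOREM 1 (Györfi and Nemetz). *Let $f$ be as in Definition 1. Let $P_1,\dots,P_n$ be probability measures on an arbitrary measurable space $(X,\mathcal X)$, with restrictions $\tilde P_1,\dots,\tilde P_n$ to a sub-σ-algebra $\tilde{\mathcal X}$. Then*

$$D_f(P_1,\dots,P_n)\ge D_f(\tilde P_1,\dots,\tilde P_n).\tag{6}$$

*Equality holds when $\tilde{\mathcal X}$ is sufficient. If $f$ is strictly convex, it holds only then.*

PROOF. On $\tilde{\mathcal X}$ the measure $\tilde P_i$ has $\mu$-density $\tilde p_i$. Thus the two sides of (6) are the finite numbers $D=\int f(p)\,d\mu$ and $\tilde D=\int f(\tilde p)\,d\mu$. By Lemma 2 they coincide when $\tilde{\mathcal X}$ is sufficient.

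The midpoint $(p+\tilde p)/2$ has conditional expectation $\tilde p$. Lemma 1 and convexity therefore give

$$\tilde D\;\le\;\int f\Big(\frac{p+\tilde p}{2}\Big)\,d\mu\;\le\;\int\frac{f(p)+f(\tilde p)}{2}\,d\mu\;=\;\frac{D+\tilde D}{2},\tag{7}$$

which proves (6).

If $D=\tilde D$, the two integrals in (7) are equal. Their integrands are ordered, so they agree almost everywhere. For strictly convex $f$ this makes $p(x)$ and $\tilde p(x)$ linearly dependent for almost every $x$, and hence equal by (3). By Lemma 2, $\tilde{\mathcal X}$ is sufficient. ∎

COROLLARY 1. *Let $f$ be as in Definition 1, let $T:(X,\mathcal X)\to(Y,\mathcal Y)$ be measurable, and write $P_i^T$ for the image of $P_i$. Then*

$$D_f(P_1,\dots,P_n)\ge D_f(P_1^T,\dots,P_n^T).$$

*For strictly convex $f$, equality holds if and only if $T$ is sufficient, meaning that $T^{-1}\mathcal Y$ is sufficient.*

PROOF. Take $\tilde{\mathcal X}=T^{-1}\mathcal Y$. A change of variables shows that $\tilde p_i=(dP_i^T/d\mu^T)\circ T$, and then that $D_f(P_1^T,\dots,P_n^T)=\tilde D$. Apply Theorem 1. ∎

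*Remark 1.* Infinite values of $f$, as in the Kullback–Leibler divergence, require only a different rounding. Let $f:S_n\to(-\infty,\infty]$ be lower semicontinuous, convex and homogeneous, with $0\cdot\infty=0$. Understand strict convexity to refer to points $s,s'$ at which $f$ is finite.

The first step of Lemma 1 is unchanged. For the second, cover a cube $[0,c]^n$ containing the range of $u$ by finitely many closed subcubes of side at most $1/m$, and fix a minimum point of $f$ in each. Let $u_m(x)$ be the point fixed in the first subcube that contains $u(x)$. Then $f(u_m)\le f(u)$ and $Eu_m\to Eu$. Since $f$ is bounded below on the cube, lower semicontinuity and Fatou's lemma give

$$\int f(Eu)\,d\mu\le\liminf_m\int f(Eu_m)\,d\mu\le\liminf_m\int f(u_m)\,d\mu\le\int f(u)\,d\mu .$$

Taking $u=p$ proves (6), and sufficiency still implies equality. If $f$ is strictly convex and $D=\tilde D<\infty$, then (7) implies sufficiency as before.

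Finiteness is needed for this last implication. On three points take $P_1=(\frac12,\frac12,0)$ and $P_2=(0,\frac12,\frac12)$, and merge the last two points. The resulting σ-algebra is not sufficient, yet both Kullback–Leibler divergences are infinite.

## 3. f-dissimilarity and observation channels

In this section we deduce the results on randomization, Theorems 3 and 4 of [4]. Using the mean as the dominating measure makes it unnecessary to assume, as is done there, that the channel is dominated.

Let $R(C\mid x)$ be a Markov kernel from $(X,\mathcal X)$ to $(Z,\mathcal Z)$. For a probability measure $Q$ on $X$, denote by $Q^*$ the measure $Q(dx)R(dz\mid x)$ on $X\times Z$, and by $\bar Q$ its marginal on $Z$. Put $\bar p_i=d\bar P_i/d\bar\mu$.

THEOREM 2. *For $f$ as in Definition 1,*

$$D_f(P_1,\dots,P_n)=D_f(P_1^*,\dots,P_n^*)\ge D_f(\bar P_1,\dots,\bar P_n).\tag{8}$$

*If $f$ is strictly convex, equality holds throughout if and only if the projection $(x,z)\mapsto z$ is sufficient for $P_1^*,\dots,P_n^*$, or equivalently*

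$$p_i(x)=\bar p_i(z)\quad\mu^*\text{-a.e.},\qquad i=1,\dots,n.\tag{9}$$

PROOF. The measure $\mu^*$ is the mean of the $P_i^*$, its marginal on $X$ is $\mu$, and $(dP_i^*/d\mu^*)(x,z)=p_i(x)$. This gives the equality in (8). The remaining assertions are Corollary 1 and Lemma 2, applied to the projection. ∎

*Remark 2.* Suppose that $R$ has a jointly measurable density $r(z\mid x)$ with respect to a σ-finite measure $\nu$. Put $b_i=d\bar P_i/d\nu$ and $b=(b_1+\dots+b_n)/n$, so that $\bar p_i=b_i/b$ almost everywhere for $\bar\mu$. Then (9) is equivalent to the factorization reached in the proof of Theorem 4 of [4]: for some function $g$ and all $i$,

$$p_i(x)\,r(z\mid x)=b_i(z)\,g(x,z)\qquad(\mu\times\nu)\text{-a.e.}$$

Indeed, under (9) we may take $g=r/b$ where $b>0$ and $g=0$ elsewhere, because $r$ vanishes almost everywhere on $\{b=0\}$. Conversely, averaging the factorization over $i$ gives $r=bg$, and dividing by this on $\{r>0\}$ gives (9).

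## 4. Approximation of the f-dissimilarity

The rounding of Lemma 1 also yields Theorem 6 of [4]. The idea of the following proof is the one used there.

THEOREM 3. *For $f$ as in Definition 1,*

$$D_f(P_1,\dots,P_n)=\sup_{\mathcal A}\sum_{A\in\mathcal A}f\big(P_1(A),\dots,P_n(A)\big),$$

*where $\mathcal A$ runs through the finite measurable partitions of $X$.*

PROOF. By homogeneity, the sum equals $\int f(E_{\mathcal A}\,p)\,d\mu$, where $E_{\mathcal A}$ denotes conditional expectation given the algebra generated by $\mathcal A$. By Lemma 1 it is at most $D_f(P_1,\dots,P_n)$.

Let $\mathcal A_m$ consist of the level sets of $\lfloor mp\rfloor$, of which there are finitely many by (3). Each coordinate of $E_{\mathcal A_m}p$ lies within $1/m$ of the corresponding coordinate of $p$. By continuity and bounded convergence, the sums for $\mathcal A_m$ tend to $D_f(P_1,\dots,P_n)$. ∎
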